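# A Short Proof of Fast Last-Iterate Convergence for Anchor-Regularized Learning via a Midpoint Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study anchor-regularized follow-the-regularized-leader (AR-FTRL) in zero-sum matrix games with bandit feedback. Anonymous (2026) showed that, if the Nash equilibrium is unique and fully mixed, the gap at the end of each epoch has $L^2$ norm $\mathcal O(\log T/\sqrt T)$ after $T$ observations. That proof establishes a global and a local tracking bound for the inner loop, joins them by Markov's inequality, and obtains a contraction after a burn-in. We prove the same theorem without these steps. The FTRL regret expression is affine in the comparator, so we evaluate it once, halfway between the Nash equilibrium and the regularized equilibrium. This produces a negative term that absorbs the importance-weighting noise and makes every epoch contract, from every anchor. The proof is self-contained and preserves the algorithm, the parameter range, and the logarithmic factor.

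## 1 Introduction

This paper concerns *last-iterate convergence* in two-player zero-sum matrix games, where the strategies actually played must approach equilibrium. Under bandit feedback, a player sees only its own action and one noisy payoff per round. The usual gradient estimate divides this payoff by the probability of the action, so its variance blows up near the boundary of the simplex.

Anonymous (2026), which we call the *source paper*, introduced AR-FTRL for this setting. The method runs log-barrier FTRL in epochs, adds a quadratic pull toward an anchor, and takes the last iterate of each epoch as the next anchor. The main result of the source paper, Theorem 6.3, is an $\mathcal O(\log T/\sqrt T)$ rate at the epoch boundaries for games with a unique fully mixed equilibrium $z^*$.

The only earlier proof we know is the original one. It shows that each epoch tracks the equilibrium $p$ of the regularized game, and separately that $p$ is closer to $z^*$ than the anchor is. However, $p$ may lie on the boundary, where the barrier is infinite and the noise is largest. That proof therefore needs a slow tracking bound for arbitrary $p$, a fast one for interior $p$, and an argument that the slow case eventually becomes rare.

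We avoid tracking $p$. Instead, we bound the regret against the midpoint $(p+z^*)/2$, which is uniformly far from the boundary wherever $p$ lies. Because the regret expression is affine, its value at the midpoint retains what is useful about both endpoints. Table 1 compares the two proofs.

**Table 1:** Two proofs of the bandit guarantee for AR-FTRL.

| | Anonymous (2026) | This work |
|---|---|---|
| Inner-loop analyses | Global and local | One |
| Case distinctions | Near or far anchor, good or bad coordinate, sign of the payoff, first round | First round |
| Anchor recursion | Contracts after a burn-in | Contracts in every epoch |
| Auxiliary statements | 13 (A.2, A.3, C.1–C.11) | 4 |
| Error bound for the game | Cited from Wei et al. (2021) | Proved directly |
| Bound on the $L^2$ gap | $C\log(eT)/\sqrt T$ | $C\log(eT)/\sqrt T$ |

Our main contribution is this shorter proof of the full theorem (Theorem 5.3). As a by-product, the argument also covers a unique equilibrium that is not fully mixed, provided the learning rate is small enough (Theorem 5.4).

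## 2 Related Work

**Learning with bandit feedback.** For guarantees at every round $t$, Cai et al. (2023) obtain a high-probability rate of $t^{-1/8}$ up to logarithms. Fiegel et al. (2025; 2026) reach $t^{-1/4}$, first in $L^2$ and then with high probability. Hait et al. (2026) reach $t^{-1/2}$ when the opponent's actions are also observed. Ito et al. (2025) treat games with a unique pure equilibrium by keeping a terminal divergence in a regret bound. We use the same device to control the last iterate.

**Regret analysis.** Our FTRL inequality is the standard telescoping argument (McMahan, 2017), with the quadratic term charged at the next iterate as in composite methods (Xiao, 2010). Absorbing stability terms into a negative drift is the self-bounding technique of Wei & Luo (2018) and Zimmert & Seldin (2021). The local bound of the source paper performs such an absorption around $p$. We perform it around $z^*$, which requires no condition on the anchor. We follow the source paper in splitting the stability term by coordinates and in treating the first round of an epoch separately.

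**Anchor resets and error bounds.** With exact inner solutions, anchor resets are the proximal point method (Rockafellar, 1976). They appear in learning in games in Perolat et al. (2021) and Abe et al. (2024). That the gap dominates the distance to equilibrium is classical (Hoffman, 1952; see also Wei et al., 2021). We take two further steps from the source paper: bounding $\|p-z^*\|$ by the distance from $p$ to the anchor, and summing over epochs by subadditivity of the square root. What we add is the midpoint comparator, together with a stability bound that needs no localization.

## 3 Preliminaries

**Matrix game.** Let $A\in\mathbb R^{m\times n}$ and $d:=m+n$. One player chooses $x\in\Delta_m$ to minimize $x^\top Ay$, and the other chooses $y\in\Delta_n$ to maximize it. Profiles $z=(x,y)$ form the set $\mathcal Z:=\Delta_m\times\Delta_n$, whose diameter is at most $2$. The operator $F(z):=(Ay,-A^\top x)$ is linear and skew-symmetric, so

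$$\langle F(z),z-w\rangle=\langle F(w),z-w\rangle. \tag{1}$$

**Nash equilibrium and gap function.** The gap of a profile is

$$\mathrm{GAP}(z):=\max_j(A^\top x)_j-\min_i(Ay)_i=\max_{w\in\mathcal Z}\langle F(z),z-w\rangle\ \ge 0. \tag{2}$$

Its zeros are the Nash equilibria. By (1) and (2), an equilibrium $z^*$ satisfies $\langle F(z),z-z^*\rangle\ge0$ for all $z\in\mathcal Z$.

**Additional notation.** Unmarked norms are Euclidean for vectors and spectral for matrices. The uniform profile is $u$, and $\operatorname{ri}\mathcal Z$ is the set of profiles with positive coordinates. The log-barrier is $h(z):=-\sum_{\ell=1}^d\log z_\ell\ge0$.

## 4 Anchor-Regularized FTRL

We recall the algorithm of the source paper. It has parameters $\mu,\eta>0$ and epoch lengths $N_1,N_2,\dots$, and its first anchor is $r^1:=u$. Within epoch $k$, write $r:=r^k$ and $N:=N_k$. The epoch starts at $z_1:=r$. For $s=1,\dots,N$, the players play $z_s=(x_s,y_s)$, form an estimate $\widehat G_s$ of $F(z_s)$, and move to

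$$z_{s+1}:=\arg\min_{z\in\operatorname{ri}\mathcal Z}\Phi_s(z),\qquad \Phi_s(z):=\sum_{j=1}^s\langle\widehat G_j,z\rangle+\frac{s\mu}{2}\|z-r\|^2+\frac{h(z)}{\eta}. \tag{3}$$

This minimization separates over the two players. The next anchor is $r^{k+1}:=z_{N+1}$. With $T_k:=N_1+\dots+N_k$, it is the profile $z^{T_k+1}$ played in overall round $T_k+1$.

The analysis also refers to the saddle point $p\in\mathcal Z$ of the regularized payoff $x^\top Ay+\frac\mu2\|x-r_x\|^2-\frac\mu2\|y-r_y\|^2$. Its optimality condition is

$$\langle F(p)+\mu(p-r),z-p\rangle\ge0,\qquad z\in\mathcal Z. \tag{4}$$

## 5 Main Result: Bandit Feedback

### 5.1 Feedback model

Let $\mathbb E_s$ denote expectation given everything that precedes the sampling in round $s$ of the current epoch. In particular, $\mathbb E_1$ conditions on the start of the epoch. The two assumptions are those of the source paper.

**Assumption 5.1** (Bounded bandit feedback)**.** *Given the past, the actions $I_s\sim x_s$ and $J_s\sim y_s$ are independent. The observed payoff satisfies $|R_s|\le B$, and its mean given the past and both actions is $A_{I_sJ_s}$.*

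**Assumption 5.2** (Unique fully mixed equilibrium)**.** *There is exactly one Nash equilibrium $z^*$, and $\rho_*:=\min_\ell z^*_\ell$ is positive.*

The players use the importance-weighted estimate

$$\widehat G_s:=\Big(\frac{R_s}{x_{s,I_s}}e_{I_s},\ -\frac{R_s}{y_{s,J_s}}e_{J_s}\Big). \tag{5}$$

The quantity $g_{s,\ell}:=z_{s,\ell}\widehat G_{s,\ell}$ equals $\pm R_s$ if coordinate $\ell$ is sampled, which has probability $z_{s,\ell}$, and is zero otherwise. Hence

$$\mathbb E_s[\widehat G_s]=F(z_s),\qquad \mathbb E_s\|\widehat G_s\|_1\le Bd,\qquad |g_{s,\ell}|\le B,\qquad \mathbb E_s[g_{s,\ell}^2]\le B^2z_{s,\ell}. \tag{6}$$

### 5.2 Convergence guarantee

**Theorem 5.3** (Anonymous, 2026, Theorem 6.3)**.** *Under Assumptions 5.1 and 5.2, let $\mu>0$ and $0<\eta<1/B$. AR-FTRL with the estimate (5) and epoch lengths $N_k=\lceil e^{\sqrt{k+1}}\rceil$ satisfies*

$$\big(\mathbb E[\mathrm{GAP}(z^{T_k+1})^2]\big)^{1/2}\le C\,\frac{\log(eT_k)}{\sqrt{T_k}}\qquad\text{for all }k\ge1, \tag{7}$$

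*where $C$ depends only on $A$, $\mu$, $B$, and $\eta$.*

The source paper states the rate as $\widetilde{\mathcal O}(T_k^{-1/2})$, and (7) is the explicit form reached in its Appendix C.

### 5.3 Proof sketch

Fix an epoch and put $W_s:=\|z_s-r\|^2+\|z_s-p\|^2$. We proceed in three steps, which Appendix A carries out in full.

**(1) Regret at the midpoint.** The FTRL inequality at $(p+z^*)/2$ reads

$$\mathbb E_1\|z_{N+1}-z^*\|^2\le\|r-z^*\|^2+\mathcal O(1/N)+\frac1N\sum_{s=1}^N\mathbb E_1\Big[\frac4\mu S_s-W_s\Big],$$

where $S_s$ is the usual stability term.

**(2) Self-bounding stability.** A coordinate of mass $v$ contributes $\mathcal O(\min\{v,1/(sv)\})$ to $\mathbb E_s[S_s]$. The barrier gives the first bound and the quadratic gives the second. The contribution is much larger than $1/s$ only if $v$ is small, and then $z_s$ is far from $z^*$. Quantitatively, $\mathbb E_s[S_s]\le\mathcal O(1/s+\|z_s-z^*\|/\sqrt s)$.

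**(3) Contraction.** An iterate can be close to both $r$ and $p$ only if all three points are close to $z^*$. Thus $W_s$ dominates both $\|z_s-z^*\|^2$ and $\|r-z^*\|^2$ up to a constant. Half of $W_s$ absorbs the stability term, leaving $\mathcal O(1/s)$. The other half removes a fixed fraction of $\|r-z^*\|^2$. Unrolling over the epochs gives (7).

### 5.4 Equilibria on the boundary

For an equilibrium $z^*$ with value $\nu:=(x^*)^\top Ay^*$, let $\delta:=(Ay^*-\nu\mathbf 1,\ \nu\mathbf 1-A^\top x^*)\ge0$. The entry $\delta_\ell$ is the loss from deviating to action $\ell$.

**Theorem 5.4** (Unique equilibrium with arbitrary support)**.** *Theorem 5.3 remains true if Assumption 5.2 is replaced by the following condition: the equilibrium $z^*$ is unique, and $2\eta B^2\le(1-\eta B)\delta_\ell$ whenever $z^*_\ell=0$.*

Every matrix game has an equilibrium with $z^*_\ell+\delta_\ell>0$ for all $\ell$ (Goldman & Tucker, 1956). In a game with a unique equilibrium, the condition therefore holds for all sufficiently small $\eta$. The proof is in Appendix B and is not needed for Theorem 5.3.

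## 6 Conclusion and Limitations

One regret inequality at one comparator shows that every epoch of AR-FTRL contracts toward the equilibrium, up to an additive $\mathcal O(\log(eN)/N)$. As in the source paper, the guarantee concerns only the epoch boundaries, and the constant depends on the game. We have not optimized this constant. Theorem 5.4 needs a game-dependent learning rate, and we do not treat games with several equilibria.

## A Proofs for Theorem 5.3

The hypotheses of Theorem 5.3 are in force throughout this appendix. We state the four lemmas where they are first needed and prove them in the later subsections.

Let $\phi(t):=t-1-\log t\ge0$. For $s\ge1$, the minimizer $z_{s+1}$ lies in $\operatorname{ri}\mathcal Z$, so $\nabla\Phi_s(z_{s+1})$ is orthogonal to every difference of two profiles. The excess of $\Phi_s$ over its minimum therefore equals its Bregman divergence:

$$\Phi_s(z)-\min\Phi_s=\frac{s\mu}{2}\|z-z_{s+1}\|^2+\frac1\eta\sum_{\ell=1}^d\phi\Big(\frac{z_\ell}{z_{s+1,\ell}}\Big),\qquad z\in\operatorname{ri}\mathcal Z. \tag{8}$$

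### A.1 Proof of Theorem 5.3

*Proof.* The main step is a contraction that holds for every anchor.

**Lemma A.1** (One-epoch contraction)**.** *There are $\theta\in(0,1)$ and $C_1>0$, depending only on $A,\mu,B,\eta$, such that an epoch with any anchor $r\in\operatorname{ri}\mathcal Z$ and any length $N\ge1$ satisfies*

$$\mathbb E_1\|z_{N+1}-z^*\|^2\le(1-\theta)\|r-z^*\|^2+C_1\frac{\log(eN)}{N}.$$

Fix $k$ and put $L:=\sqrt{k+1}$. We unroll Lemma A.1, using $\|r^1-z^*\|^2\le4$ and $e^{\sqrt{j+1}}\le N_j\le T_k$ for $1\le j\le k$. This gives

$$\mathbb E\|r^{k+1}-z^*\|^2\le(C_1+4e)\log(eT_k)\sum_{j=0}^k(1-\theta)^{k-j}e^{-\sqrt{j+1}},$$

where the term $j=0$ covers the initial distance. Since $L\le\sqrt{j+1}+\sqrt{k-j}$, the sum is at most $C_2e^{-L}$, with $C_2:=\sum_{i\ge0}(1-\theta)^ie^{\sqrt i}<\infty$.

To compare $e^L$ with $T_k$, note that $L-\sqrt{j+1}\ge(k-j)/(2L)$ for $j\le k$. Hence

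$$T_k\le2\sum_{j=1}^ke^{\sqrt{j+1}}\le2e^L\sum_{i\ge0}e^{-i/(2L)}\le2e^L(1+2L)\le6e^L\log(eT_k),$$

where the last step uses $1\le L\le\log T_k$. Consequently,

$$\mathbb E\|r^{k+1}-z^*\|^2\le6(C_1+4e)C_2\,\frac{\log^2(eT_k)}{T_k}.$$

The gap is comparable to this distance.

**Lemma A.2** (Gap and distance)**.** *There is $c>0$, depending only on $A$, such that for all $z\in\mathcal Z$,*

$$c\,\|z-z^*\|\le\mathrm{GAP}(z)\le\sqrt2\,\|A\|\,\|z-z^*\|.$$

Since $z^{T_k+1}=r^{k+1}$, the upper bound gives (7) with $C=\|A\|\sqrt{12(C_1+4e)C_2}$. □

### A.2 Proof of Lemma A.1

*Proof.* We condition on the start of the epoch, so $r$ and $p$ are fixed. Define the regret expression and the stability terms by

$$Q(w):=\|z_{N+1}-w\|^2-\|r-w\|^2+\frac1N\sum_{s=1}^N\Big(\|z_s-r\|^2+\frac2\mu\langle F(z_s),z_s-w\rangle\Big),$$

$$S_s:=\langle\widehat G_s,z_s-z_{s+1}\rangle-\big(\Phi_{s-1}(z_{s+1})-\min\Phi_{s-1}\big),$$

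where $\Phi_0=h/\eta$. They obey the following two bounds.

**Lemma A.3** (FTRL inequality)**.** *For every fixed $w\in\operatorname{ri}\mathcal Z$,*

$$\mathbb E_1[Q(w)]\le\frac{2}{\mu N}\Big(\frac{h(w)}{\eta}+\sum_{s=1}^N\mathbb E_1[S_s]\Big).$$

**Lemma A.4** (Self-bounding stability)**.** *Let $C_0:=\max\{B,\ B^2/\mu,\ \eta B^2/(1-\eta B)\}$. For $1\le s\le N$,*

$$\mathbb E_s[S_s]\le\frac{C_0}{\rho_*}\Big(\frac ds+\sqrt{\frac ds}\,\|z_s-z^*\|\Big).$$

**Midpoint comparator.** Since $\langle F(z_s),z_s-z^*\rangle\ge0$, we have

$$Q(z^*)\ge\|z_{N+1}-z^*\|^2-\|r-z^*\|^2+\frac1N\sum_{s=1}^N\|z_s-r\|^2. \tag{9}$$

By (1) and (4), $\langle F(z_s),z_s-p\rangle\ge\mu\langle r-p,z_s-p\rangle$. Dropping $\|z_{N+1}-p\|^2$ then gives

$$Q(p)\ge\frac1N\sum_{s=1}^N\Big(\|z_s-r\|^2+2\langle r-p,z_s-p\rangle-\|r-p\|^2\Big)=\frac1N\sum_{s=1}^N\|z_s-p\|^2. \tag{10}$$

Let $w:=(p+z^*)/2$. Its coordinates are at least $\rho_*/2$, so $h(w)\le d\log(2/\rho_*)$. The function $Q$ is affine because its two quadratic terms cancel, so $2Q(w)=Q(z^*)+Q(p)$. We add (9) and (10) and apply Lemma A.3. With $W_s:=\|z_s-r\|^2+\|z_s-p\|^2$, the result is

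$$\mathbb E_1\|z_{N+1}-z^*\|^2\le\|r-z^*\|^2+\frac{4d\log(2/\rho_*)}{\eta\mu N}+\frac1N\sum_{s=1}^N\mathbb E_1\Big[\frac4\mu S_s-W_s\Big]. \tag{11}$$

**Lower bound on $W_s$.** By Lemma A.2, (2), (4), and the diameter bound,

$$c\,\|p-z^*\|\le\mathrm{GAP}(p)\le\mu\max_{z\in\mathcal Z}\langle p-r,z-p\rangle\le2\mu\|r-p\|.$$

Both $\|r-p\|$ and $\|z_s-p\|$ are at most $\|z_s-r\|+\|z_s-p\|\le\sqrt{2W_s}$. The triangle inequality through $p$ therefore gives

$$\max\big\{\|r-z^*\|^2,\ \|z_s-z^*\|^2\big\}\le\kappa W_s,\qquad\kappa:=2(1+2\mu/c)^2. \tag{12}$$

**Absorption.** Put $\Gamma:=4C_0/(\mu\rho_*)$. Lemma A.4, the inequality $ab\le(a^2+b^2)/2$, and both parts of (12) yield

$$\frac4\mu\mathbb E_s[S_s]-W_s\le\frac{\Gamma d}{s}+\Gamma\sqrt{\frac{\kappa d}{s}}\sqrt{W_s}-W_s\le\Big(\Gamma+\frac{\kappa\Gamma^2}{2}\Big)\frac ds-\frac{\|r-z^*\|^2}{2\kappa}.$$

We substitute this into (11) by the tower property and use $\sum_{s\le N}1/s\le\log(eN)$. The lemma follows with

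$$\theta:=\frac1{2\kappa},\qquad C_1:=d\Big(\frac{4\log(2/\rho_*)}{\eta\mu}+\Gamma+\frac{\kappa\Gamma^2}{2}\Big).\qquad\square$$

### A.3 Proof of Lemma A.3

*Proof.* Since $\min\Phi_s=\Phi_s(z_{s+1})$, the definitions of $\Phi_s$ and $S_s$ give

$$\min\Phi_s-\min\Phi_{s-1}=\langle\widehat G_s,z_s\rangle+\frac\mu2\|z_{s+1}-r\|^2-S_s.$$

We sum over $s$. Here $\min\Phi_0\ge0$, and $\sum_{s=1}^N\|z_{s+1}-r\|^2\ge\sum_{s=1}^N\|z_s-r\|^2$ because $z_1=r$. Together with (8), this yields

$$\sum_{s=1}^N\Big(\langle\widehat G_s,z_s\rangle+\frac\mu2\|z_s-r\|^2-S_s\Big)\le\min\Phi_N\le\Phi_N(w)-\frac{N\mu}{2}\|z_{N+1}-w\|^2.$$

Now expand $\Phi_N(w)$ by (3) and take expectations. By (6), $\langle\widehat G_s,z_s-w\rangle$ is integrable with conditional mean $\langle F(z_s),z_s-w\rangle$. Multiplying by $2/(\mu N)$ gives the claim. □

### A.4 Proof of Lemma A.4

*Proof.* For $s=1$, we have $S_1\le\langle\widehat G_1,z_1-z_2\rangle\le\|\widehat G_1\|_1$. Thus $\mathbb E_1[S_1]\le Bd\le C_0d/\rho_*$ by (6).

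Let $s\ge2$. By (8) at index $s-1$, the term $S_s$ is a sum of contributions $S_{s,\ell}$ from the coordinates. Fix $\ell$ and write $v:=z_{s,\ell}$, $t:=z_{s+1,\ell}/v$, and $g:=g_{s,\ell}$. Then

$$S_{s,\ell}=g(1-t)-\frac{(s-1)\mu v^2}{2}(1-t)^2-\frac{\phi(t)}{\eta}.$$

Dropping the barrier term and maximizing the remaining quadratic gives

$$S_{s,\ell}\le\frac{g^2}{2(s-1)\mu v^2}\le\frac{g^2}{s\mu v^2}. \tag{13}$$

Alternatively, drop the quadratic term and put $a:=1+\eta g\ge1-\eta B>0$. Since $\log t=\log(at)+\log(1/a)\le at+1/a-2$,

$$S_{s,\ell}\le\frac{a(1-t)+\log t}{\eta}\le\frac{(a-1)^2}{\eta a}\le\frac{\eta g^2}{1-\eta B}. \tag{14}$$

As $\mathbb E_s[g^2]\le B^2v$, the bounds (13) and (14) show that $\mathbb E_s[S_{s,\ell}]\le C_0\sigma$, where $\sigma:=\min\{v,1/(sv)\}$. This minimum satisfies $\sigma v\le1/s$ and $\sigma^2\le1/s$. Therefore

$$\rho_*\sigma\le z^*_\ell\,\sigma=\sigma v+\sigma(z^*_\ell-v)\le\frac1s+\frac{|z^*_\ell-z_{s,\ell}|}{\sqrt s}. \tag{15}$$

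Summing over $\ell$ and using $\|z_s-z^*\|_1\le\sqrt d\,\|z_s-z^*\|$ completes the proof. □

### A.5 Proof of Lemma A.2

*Proof.* By the first formula in (2), $\mathrm{GAP}(z)-\mathrm{GAP}(z^*)\le\|A\|(\|x-x^*\|+\|y-y^*\|)$. This gives the upper bound.

For the lower bound, every action is a best response at a fully mixed equilibrium. All entries of $Ay^*$ and $A^\top x^*$ therefore equal the value of the game, and

$$\mathrm{GAP}(z)=\max_j\big(A^\top(x-x^*)\big)_j-\min_i\big(A(y-y^*)\big)_i.$$

This expression is positively homogeneous in $z-z^*$. For $z\ne z^*$, the point $z':=z^*+\rho_*(z-z^*)/\|z-z^*\|$ lies in $\mathcal Z$, and $\mathrm{GAP}(z)=\|z-z^*\|\,\mathrm{GAP}(z')/\rho_*$. The profiles at distance $\rho_*$ from $z^*$ form a compact set, which contains no equilibrium by uniqueness. The gap is continuous, so on this set it is at least $c\rho_*$ for some $c>0$. □

## B Proof of Theorem 5.4

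*Proof.* Let $\rho_*$ now denote the smallest positive coordinate of $z^*$. Appendix A uses full mixedness in three places, which we modify in turn.

**Error bound.** Hoffman (1952) shows that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. The system consisting of $z\in\mathcal Z$ and $(A^\top x)_j\le(Ay)_i$ for all $i,j$ has solution set $\{z^*\}$. Its largest violation at $z\in\mathcal Z$ is $\mathrm{GAP}(z)$. Hence Lemma A.2 still holds.

**Stability.** For $s\ge2$, the bound (15) applies to coordinates with $z^*_\ell>0$. For the other coordinates, (14) and the condition on $\eta$ give $\mathbb E_s[S_{s,\ell}]\le\delta_\ell z_{s,\ell}/2$. Lemma A.4 thus holds with the extra term $\langle\delta,z_s\rangle/2$, which adds $\frac2\mu\langle\delta,z_s\rangle$ to the bound on each summand of (11). On the other hand,

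$$\langle F(z_s),z_s-z^*\rangle=x_s^\top Ay^*-(x^*)^\top Ay_s=\langle\delta,z_s\rangle.$$

The added term is therefore exactly the one discarded in (9). We keep it there, and the two cancel.

**Comparator.** We apply Lemma A.3 at $w':=(1-1/N)w+u/N$ in place of the midpoint $w$. Then $h(w')\le d\log(dN)$ and $\|w-w'\|\le2/N$. The affine function $Q$ has gradient $2(r-z_{N+1})-\frac{2}{\mu N}\sum_sF(z_s)$, of norm at most $4+3\|A\|/\mu$. Hence $Q(w)\le Q(w')+(8+6\|A\|/\mu)/N$. The second term on the right of (11) thus becomes $\mathcal O(\log(eN)/N)$, with a constant depending only on $A$, $\mu$, and $\eta$.

Lemma A.1 follows with a different $C_1$, and Section A.1 applies unchanged. □
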